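# Exact Limits on Payoff-Dominant Selection by Identical Learning Automata with Rare Trembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration-based perturbed learning automata (APLA) scale the reinforcement of an action by the agent's satisfaction, in order to select payoff-dominant equilibria of coordination games. We determine the most that any such scaling can achieve when all agents use the same rule and the tremble probability tends to zero before any other parameter. The reinforcement may be any continuous function of payoff and aspiration with values in $(0,1]$, and measurements may carry bounded noise. In an explicit $n$-player Stag-Hunt game, every shared rule plays the payoff-dominant equilibrium with limiting probability $O(1/n)$. For APLA the probability is exponentially small, which refutes its original selection claim. For $n\ge3$ agents with $m$ actions each, the best worst-case probability tends to $m^{-n}$, the value of blind play, as the number of admissible payoff values grows. The only exception is $(n,m)=(3,2)$, where the limit is $1-\sqrt3/2$. In contrast, a unique payoff-dominant equilibrium can be selected by two agents with a shared rule and exact measurements, and by any number of agents with individually assigned rules.

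## I. Introduction

In distributed optimization, a designer often installs one algorithm on many agents, each of which measures only its own performance. When their interaction is a strategic-form game, the designer would like play to settle on an equilibrium that every agent prefers to the other equilibria. Learning automata are natural candidates, since they store little and average out measurement noise.

Perturbed learning automata (PLA) [2] reinforce the chosen action in proportion to its payoff, and they may favor an inefficient equilibrium. Chasparis [1] therefore introduced APLA, in which reinforcement is damped by a factor as small as $h$ when the payoff falls short of an aspiration level. Proposition 6.1 of [1] asserts that only payoff-dominant equilibria of a coordination game survive as the tremble probability $\lambda$ and the factor $h$ vanish. Its proof sketch takes $\lambda\downarrow0$ first. Later work [3], [4] changes the damping function, slows the aspirations and admits noise, and [4] gives a game-dependent criterion for selection.

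This raises the question of whether *some* damping function works in all coordination games. Table I shows the difficulty. For two agents and $s_i=0$, it is the Stag-Hunt game of [1]. Let $\Gamma_M$ be its version with three groups of $M$ agents, whose constants $s_i$ are $0$, $2$ and $4$.

**Table I. Payoff of agent $i$ in the Stag-Hunt game**

| The other agents play | $i$ plays stag | $i$ plays hare |
|---|---|---|
| all stag | $5+s_i$ | $3+s_i$ |
| some stag, some hare | $1+s_i$ | $3+s_i$ |
| all hare | $1+s_i$ | $4+s_i$ |

The constants change no preference, and all-stag is strictly best for everyone. However, a step from payoff 3 to payoff 5 completes the hunt for an agent of the first group and abandons it for an agent of the second. A shared rule must treat these steps alike.

We show that this conflict defeats every shared reinforcement function in the rare-tremble limit (Theorem 4.1). We then compute the best worst-case guarantee of a shared rule, for $n\ge3$ agents and a growing number of payoff values (Theorem 4.2). Finally, we show that the obstruction disappears for two agents with exact measurements, and for agents with suitably different rules.

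Bergin and Lipman [5] showed that mutation rates depending freely on the state can select any invariant distribution of the unperturbed process. Bilancini and Boncinelli [6] obtained payoff dominance in pairwise Stag-Hunt games with persistent matches, using mistakes that become rarer as the experienced payoff grows. Our bounds mark the limit of this approach when agents move one at a time and respond to their own payoffs. Identical agents do reach efficient outcomes under the schemes of [8]–[10], under their respective assumptions, and [11] obtains max–min selection through belief testing. In those schemes, a disturbance caused by others can make an agent try new actions. A learning automaton cannot play an action of zero probability until it trembles itself. The negative results of [12] and [13] concern other questions, namely convergence to Nash equilibria and robustness to a deviating agent. We know of no earlier bound on equilibrium selection that covers all reinforcement functions.

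Section II defines the games and Section III the dynamics. Section IV states the bounds, which Section V proves. Section VI gives the positive results, and Section VII concludes.

**Notation:**

- $\Delta(m)$ is the probability simplex in $\mathbb R^m$, with vertices $e_j$.
- $\mu[f]$ is the integral of $f$ with respect to $\mu$.
- In a stationary continuous-time chain, the *flow* along a transition is its rate times the probability of its origin. The flows into and out of any set are equal. We call this the *balance* of the set.

## II. Coordination Games

There are $n\ge2$ agents with $m\ge2$ actions each. The set of action profiles is $\mathcal A$, and agent $i$ has utility $u_i:\mathcal A\to(0,\infty)$. Equilibrium always means pure Nash equilibrium.

**Definition 2.1 (Coordination game [1]).** A game is a *coordination game* if:

(a) at each non-equilibrium profile, some agent has a best response that strictly raises its own payoff and lowers no other payoff;

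(b) at each equilibrium, some agent has a deviation that strictly lowers all payoffs.

We require strict improvement in (a), as in [8], so our examples also satisfy the weaker wording of [1].

Let $\mathcal G_{n,m}$ consist of the coordination games with a *payoff-dominant* equilibrium $\bar\alpha$, that is, one that pays every agent strictly more than any other equilibrium does. Write $\bar u_i=u_i(\bar\alpha)$. For a finite set $W\subset(0,\infty)$, let $\mathcal G_{n,m}(W)$ be the finite subclass with all payoffs in $W$.

**Lemma 2.1.** *For each game in $\mathcal G_{n,m}$ there is $\delta>0$ such that $u_i(\alpha)\le\bar u_i-\delta$ whenever $\alpha_i\ne\bar\alpha_i$.*

*Proof.* Apply (a) repeatedly from $\alpha$. The sum of payoffs increases, so the path ends at an equilibrium, and no payoff decreases along it (cf. [8, Claim 2.1]). If the endpoint is not $\bar\alpha$, it pays $i$ less than $\bar u_i$. If it is $\bar\alpha$, then $i$ has moved and strictly gained. In both cases $u_i(\alpha)<\bar u_i$, and there are finitely many profiles. ∎

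A *pair* is $a=(a^-,a^+)$ with $0<a^-<a^+$. In a *hunt*, each of $n\ge3$ agents has one stag action and $m-1$ interchangeable hare actions. Each agent has its own pairs $(a,b,c)$, satisfying $a^-\le b^-$ and $a^+<b^+<c^+$, and is paid according to Table II.

**Table II. Payoff of an agent in a hunt**

| The other agents play | Stag | Hare |
|---|---|---|
| all stag | $c^+$ | $c^-$ |
| some stag, some hare ("mixed") | $a^-$ | $a^+$ |
| all hare | $b^-$ | $b^+$ |

**Lemma 2.2.** *Every hunt, including $\Gamma_M$, belongs to $\mathcal G_{n,m}$, with $\bar\alpha$ equal to all-stag.*

*Proof.* All-stag and the all-hare profiles are equilibria. If exactly one agent plays hare, its best response gives everyone their maximum $c^+$. If at least two play hare and someone plays stag, a stag player gains by switching. Every other agent then stays in the mixed row or moves from it to the all-hare row, and loses nothing. This proves (a) and excludes further equilibria.

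A deviation from all-stag replaces each $c^+$ by $c^-$ or $a^-$. A deviation from all-hare to stag replaces each $b^+$ by $b^-$ or $a^+$. This proves (b). Finally, $c^+>b^+$. ∎

## III. Learning Automata with a General Reinforcement Rule

A *rule* consists of a continuous *gain* $g:\mathbb R^2\to(0,1]$, an aspiration step size $\nu\in(0,1]$, and a compactly supported noise distribution, possibly concentrated at zero. Agent $i$ stores a strategy $x_i\in\Delta(m)$ and an aspiration $\rho_i$. Aspirations lie in a compact interval $J$ containing all possible measurements. In each period, all agents execute Table III, with independent random draws.

**Table III. One period of the dynamics**

| Step | Operation of agent $i$ |
|---|---|
| Action | Draw $\alpha_i$ from $x_i$ with probability $1-\lambda$, and uniformly with probability $\lambda$ (a *tremble*). |
| Evaluation | Measure $y_i=u_i(\alpha)+\xi_i$, where $\xi_i$ is fresh noise. |
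| Strategy | $x_i\leftarrow x_i+g_i(y_i,\rho_i)(e_{\alpha_i}-x_i)$. |
| Aspiration | $\rho_i\leftarrow\rho_i+\nu_i(y_i-\rho_i)$. |

A rule is *shared* if all agents use it. It is *monotone* if $g(y,\rho)$ is nondecreasing in $y$ and nonincreasing in $\rho$.

The APLA of [1] has no noise and uses
$$g(y,\rho)=\epsilon y\min\{1,\max\{h,1+(y-\rho)/h\}\},\qquad 0<h\le1.$$
PLA is the case $h=1$. The version in [3], [4] uses $\epsilon y$ for $y\ge\rho$ and $\epsilon\max\{h,y+\zeta(y-\rho)\}$ otherwise, where $\zeta>0$ and $h$ is below all measurements. For admissible $\epsilon$, all of these are monotone rules once $y$ is clipped to the range of measurements.

## IV. Stochastic Stability

### A. Terminology and notation

Table III defines a Feller kernel $P_\lambda$ on the compact space $\mathcal A\times\Delta(m)^n\times J^n$. It therefore has an invariant probability measure $\mu_\lambda$.

For a given rule, put $\bar\xi=\nu\sum_{k\ge0}(1-\nu)^k\xi^{(k)}$, where the $\xi^{(k)}$ are independent noise samples. Consider one agent with an old action of utility $u$ and a new action of utility $v$. Start it with all probability on the old action and with aspiration $u+\bar\xi$. Force the new action once and allow no further trembles. The *fixation probability* $q(u,v)$ is the probability that the agent eventually plays only the new action.

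**Proposition 4.1 (Limit chain).** *Fix a game and a rule for each agent. As $\lambda\downarrow0$, the action marginal of any choice of $\mu_\lambda$ converges to the stationary distribution $\pi$ of an irreducible continuous-time chain on $\mathcal A$. This chain changes one coordinate at a time, and agent $i$ moves it from $\alpha$ to $\alpha'$ at rate $q_i(u_i(\alpha),u_i(\alpha'))$.*

Such reductions are known from [8], [14], [15], and for particular gains from [2]–[4]. We include a proof for general gains.

The distribution $\pi$ has full support, whereas [1, Theorem 4.1] confines the limit to equilibria. The kernel treated as unperturbed in [1] contains single trembles and so still depends on $\lambda$. The reduction in [3], [4] agrees with ours.

### B. Limits of shared rules

**Theorem 4.1 (One game defeats every rule).** *Let $M\ge3$. In $\Gamma_M$, every shared rule satisfies*
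$$\pi(\bar\alpha)\le\frac{12}{M-1},$$
*and every shared monotone rule satisfies*
$$\pi(\bar\alpha)\le\frac{M+3}{2^M-M-2}.$$

With thirty agents, APLA thus has $\pi(\bar\alpha)<0.013$ for all admissible $\epsilon$, $\nu$ and $h$. Hence [1, Proposition 6.1] fails with $\lambda\downarrow0$ taken first, and therefore also as an unrestricted double limit. No shared gain repairs it, even one designed for this game.

For fixed $n$ and $m$, define the best guarantee
$$V_{n,m}(W)=\sup_{\text{shared rules}}\ \min_{G\in\mathcal G_{n,m}(W)}\pi(\bar\alpha).$$
The rule may depend on $n$, $m$ and $W$, so it can be tuned to resolve every payoff difference.

**Theorem 4.2 (Best guarantee).** *Let $n\ge3$ and $m\ge2$, and put*
$$\kappa_{n,m}=\begin{cases}1-\sqrt3/2,&(n,m)=(3,2),\\ m^{-n},&\text{otherwise.}\end{cases}$$
*There is a constant $C_{n,m}$ such that, for every set $W$ of $K\ge26$ positive numbers,*
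$$\kappa_{n,m}\le V_{n,m}(W)\le\kappa_{n,m}+C_{n,m}/K.$$
*The lower bound is achieved by a monotone rule without noise.*

The value $m^{-n}$ is achieved by a constant gain, which ignores payoffs. Since $\mathcal G_{n,m}(W)$ is finite, the theorem also applies to limits of rules: for any sequence of shared rules, some fixed game has $\liminf\pi(\bar\alpha)\le\kappa_{n,m}+C_{n,m}/K$.

**Corollary 4.1.** *Suppose that $k\ge3$ of the $n$ agents use the same rule, and let $K\ge26$. Whatever rules the others use, some game in $\mathcal G_{n,m}(\{1,\dots,K+1\})$ has $\pi(\bar\alpha)\le\kappa_{k,m}+C_{k,m}/K$.*

Selecting $\bar\alpha$ with probability tending to one throughout $\mathcal G_{n,m}$ therefore requires at least $n/2$ different rules.

The upper bounds use only that $q$ is positive and shared, together with $q(v,u)\le q(u,v)$ for $u<v$ in the monotone case. They consequently hold for all one-at-a-time revision processes with such rates, including pairwise logit and Metropolis dynamics.

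## V. Technical Derivation

### A. Equivalent finite-state Markov process

*Proof of Proposition 4.1.* Let $P=P_0$, and let $\gamma>0$ be the minimum of all gains on $J^2$. After a profile $\alpha$ has been played $k\ge1$ times in succession, $x_{i\alpha_i}\ge1-(1-\gamma)^k$ for every $i$. Under $P$, it is then played forever with conditional probability at least
$$\gamma_k=\prod_{j\ge k}\bigl(1-(1-\gamma)^j\bigr)^n.$$
Here $\gamma_1>0$ and $\gamma_k\to1$. By Lévy's zero–one law, play under $P$ is almost surely eventually constant. The same estimate shows that the fixation probabilities are positive.

Let $H_\alpha(z)$ be the probability under $P$, from state $z$, that the final profile is $\alpha$. Then $PH_\alpha=H_\alpha$. We claim that $H_\alpha$ is continuous. The probability of playing $\alpha$ at times $t+1,\dots,t+k$ is continuous in $z$. It is within $1-\gamma_k$ of the probability of playing $\alpha$ at all times after $t$, which is therefore continuous too. Taking the supremum over $t$ shows that $H_\alpha$ is lower semicontinuous. Since $\sum_\alpha H_\alpha=1$, the claim follows.

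Let $Q_i$ be the Feller kernel in which exactly agent $i$ trembles. Two or more agents tremble with probability $O(\lambda^2)$, so for every $\alpha'$,
$$0=\mu_\lambda[P_\lambda H_{\alpha'}-H_{\alpha'}]=\lambda\sum_i\mu_\lambda[Q_iH_{\alpha'}-H_{\alpha'}]+O(\lambda^2).$$
Also, $\|P_\lambda f-Pf\|_\infty\le2n\lambda\|f\|_\infty$. Every weak limit point $\mu$ thus satisfies $\mu P=\mu$ and
$$\sum_i\mu[Q_iH_{\alpha'}-H_{\alpha'}]=0.\tag{1}$$

Run $P$ from $\mu$. The action sequence is stationary and eventually constant, so it is almost surely constant. Given the initial profile $\alpha$, the strategies converge to $e_{\alpha_i}$, and the aspirations converge in law to independent variables $u_i(\alpha)+\bar\xi_i$. Call this limiting state distribution $\sigma_\alpha$. Then $\mu=\sum_\alpha\pi(\alpha)\sigma_\alpha$, where $\pi$ is the action marginal of $\mu$.

From $\sigma_\alpha$, a tremble of $i$ selects each alternative action with probability $1/m$. The other strategies stay pure, so $i$ faces the experiment defining $q_i$. Hence (1), multiplied by $m$, is the balance equation of the stated chain at $\alpha'$. That chain is irreducible, so all limit points have the same marginal. ∎

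### B. Fixation probabilities

**Lemma 5.1.** *Let $\ell(u,v)=\mathbb E\,g(v+\xi,u+\bar\xi)$, where $\xi$ is a noise sample independent of $\bar\xi$.*

(a) *If $g$ does not depend on its first argument, then $q=\ell$.*

(b) *If the rule is monotone and $u\le v$, then $q(v,u)\le\ell(v,u)\le\ell(u,v)\le q(u,v)$.*

*Proof.* In the experiment defining $q(u,v)$, let $w_t$ be the probability assigned to the new action after $t$ periods. Then $\mathbb Ew_1=\ell(u,v)$, and $\mathbb Ew_t\to q(u,v)$ because play is eventually constant. For $t\ge1$, the conditional mean of $w_{t+1}-w_t$ is
$$w_t(1-w_t)\,\mathbb E_\xi\bigl[g(v+\xi,\rho_t)-g(u+\xi,\rho_t)\bigr].$$
This vanishes in case (a). For a monotone rule it is nonnegative when the new action pays more and nonpositive when it pays less, which gives the outer inequalities in (b). The middle one follows directly from monotonicity. ∎

For a shared rule and a pair $a$, define
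$$U_a=q(a^-,a^+),\qquad D_a=q(a^+,a^-),\qquad\theta_a=D_a/U_a.$$
Monotone rules have $\theta_a\le1$.

Put $r=m-1$. In a hunt, we merge each agent's hare actions. The result is again a Markov chain, in which an agent with pairs $(a,b,c)$ moves at the following rates.

| The other agents play | Hare to stag | Stag to hare |
|---|---|---|
| all stag | $U_c$ | $rD_c$ |
| mixed | $D_a$ | $rU_a$ |
| all hare | $D_b$ | $rU_b$ |

Throughout the rest of this section, $T=\pi(\bar\alpha)$.

### C. Proof of Theorem 4.1

Let pair $k$ be $(2k-1,2k+1)$, for $k=1,\dots,4$. Group $k$ of $\Gamma_M$ uses pair $k$ in the mixed row and pair $k+1$ in the all-stag row.

Choose $k\in\{2,3\}$ with the larger $U_k$. Divide all rates by this number, so that $U_k=1$ and $U_2,U_3\le1$, and write $\theta=D_k$. Let $N$ be the number of hare players in group $k$, and let $p_j=\pi(N=j)$.

For $1\le j\le M-2$, every move between $N=j$ and $N=j+1$ uses the mixed row. Thus $(M-j)p_j=(j+1)\theta p_{j+1}$, and
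$$p_j=\frac{p_1}{M}\binom Mj\theta^{1-j},\qquad1\le j\le M-1.$$
Using first $p_2\le1$ and then $\sum_{j=2}^{M-1}p_j\le1$, we obtain
$$\frac{p_1}{\theta}\le\frac2{M-1},\qquad\text{and}\qquad\frac{p_1}{\theta}\le\frac{M}{2^M-M-2}\ \text{ if }\theta\le1.\tag{2}$$

Let $E$ be the set of profiles in which group 1 contains a hare player and groups 2 and 3 do not. Its inflow is at least $MD_2T$. From any of its states, the rate of leaving $E$ is at most $U_2+MU_2+MU_3\le3M$. Hence
$$D_2T\le3\pi(E).\tag{3}$$

*Case $k=2$.* The flow out of $\{N=0\}$ is at least $M\pi(E)$. The last hare player of group 2 switches at rate $\theta$ or $U_3\le1$, so the inflow is at most $\max\{1,\theta\}p_1$. By (3),
$$T\le\frac{3\max\{1,\theta\}p_1}{M\theta}.$$
If $\theta>1$, the rule is not monotone and $T\le3/M$. If $\theta\le1$, both claims follow from (2).

*Case $k=3$.* For $j=0,1$, let $E_j$ be the set where $N=j$ and group 2 contains a hare player. These sets can be left only by a move in group 3 or by the last hare player of group 2. The flow from $\bar\alpha$ into $E_0$ is $M\theta T$, and the flow from $E_0$ into $E_1$ is $M\pi(E_0)$. Their balances give
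$$M\theta T\le(M+\max\{1,D_2\})\pi(E_0),\qquad M\pi(E_0)\le(M-1+\theta+D_2)p_1.\tag{4}$$
The second inequality uses that every move out of $E_1$ is in the mixed row.

For a monotone rule, $\theta,D_2\le1$. Then (4) gives $T\le(1+1/M)^2p_1/\theta$, and (2) gives the claimed bound.

For a general rule there are three possibilities. If $D_2\ge M$, then (3) gives $T\le3/M$. If $D_2<M\le\theta$, the first inequality of (4) gives $T\le2/M$. Otherwise, (4) and (2) give $T\le6p_1/\theta\le12/(M-1)$. ∎

### D. Rules that improve on blind play

Fix $n\ge3$. The *basic pairs* are the $K-1$ pairs of consecutive elements of $W$, ordered by payoff. Any three increasing basic pairs are admissible as $(a,b,c)$ in a hunt.

Suppose that all agents in a hunt have the same pairs. The number of hare players is then a birth–death chain, as in the population models of [7]. Detailed balance gives
$$\frac1T=1+\theta_c\left(\sum_{j=1}^{n-1}\binom njr^j\theta_a^{1-j}+r^n\theta_a^{2-n}\theta_b^{-1}\right).\tag{5}$$

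Call a shared rule *effective* if $T>m^{-n}$ in every game of $\mathcal G_{n,m}(W)$. The next two lemmas confine almost all ratios $\theta_a$ of such a rule to a fixed interval.

**Lemma 5.2.** *An effective rule has at most one basic pair with $\theta_a\ge1$.*

*Proof.* Suppose that $a$ and $c$ are two such pairs, with $a$ the lower one. Pay each agent $c^+$ for stag and $c^-$ for hare if all others play stag. Otherwise, pay $a^+$ for stag and $a^-$ for hare. Stag is strictly dominant, switching to it harms nobody, and a deviation from all-stag harms everyone. The game is therefore in $\mathcal G_{n,m}(W)$. Detailed balance gives
$$\frac1T=1+\sum_{j=1}^n\binom njr^j\theta_c\theta_a^{j-1}\ge m^n,$$
a contradiction. ∎

**Lemma 5.3.** *Let $\eta=1/(3nm^{2n})$. An effective rule has at most 21 basic pairs with $\theta_a\le\eta$.*

*Proof.* Suppose that there are 22. Use the lowest as $a$ in (5), and keep only the last term. For any two of the other 21 pairs, with $b$ lower than $c$, we get $m^n>\theta_c/(\eta\theta_b)$. Thus
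$$\theta_c\le m^n\eta\,\theta_b\le\theta_b.\tag{6}$$

By the Erdős–Szekeres theorem [16], any 21 real numbers contain a nonincreasing subsequence of length six or a nondecreasing subsequence of length five. Apply this to the rates $U$, and label the chosen pairs $1,2,\dots$ in increasing order of payoff.

In each case we construct a hunt in which agent 1 has pairs $(1,2,3)$ and the other $d=n-1\ge2$ agents have a common triple. Its chain reduces to states $(e,j)$, where $e\in\{0,1\}$ indicates whether agent 1 plays stag and $j$ counts the other stag players. Write $\pi_{e,j}$ for the stationary probabilities, so that $T=\pi_{1,d}$.

*Case A: $U_1\ge\dots\ge U_6$.* Give the other agents pairs $(4,5,6)$. By (6), $D_5\le D_4$. The flow from level $j=d-2$ to level $d-1$ is therefore at most $2D_4$, while the reverse flow is at least $U_4\pi_{1,d-1}$. Hence $\pi_{1,d-1}\le2\theta_4$.

The balance of level $d$ gives
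$$U_4\pi_{0,d}\le D_4\pi_{0,d-1}+U_6\pi_{1,d-1}\le3D_4,$$
so $\pi_{0,d}\le3\theta_4$. The balance of state $(0,d)$ gives
$$rD_3T\le(U_3+drU_4)\pi_{0,d}\le nrU_3\pi_{0,d}.$$
By (6), $T\le3n\theta_4/\theta_3\le3nm^n\eta=m^{-n}$, a contradiction.

*Case B: $U_1\le\dots\le U_5$.* Give the other agents pairs $(3,4,5)$. Rescale the rates so that $U_3=1$. Then $D_3=\theta_3$ and $D_1\le\eta$. Put $X=\pi_{0,d-1}$ and $Y=\pi_{1,d-2}$.

Compare the flows between levels $d-2$ and $d-1$. For $d\ge3$, all these moves use pair 3, and $X\le2\theta_3$. For $d=2$, we have $U_4X\le2\max\{D_3,D_4\}\le2\theta_3U_4$ by (6). In both cases,
$$X\le2\theta_3\le2\eta<T.\tag{7}$$

The balance of $(0,d)$ reads $(1+dr)\pi_{0,d}=\theta_3(rT+X)$. Since $dr\ge2$, the net flow from $(1,d)$ to $(0,d)$ satisfies
$$\Phi=r\theta_3T-\pi_{0,d}=\theta_3\frac{dr^2T-X}{1+dr}\ge\frac{\theta_3T}{3}.\tag{8}$$

For $1\le j\le d-1$, take the balance of $\{(1,j),\dots,(1,d)\}$. Dropping some outgoing flows gives
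$$\Phi+\pi_{1,j}\le d\theta_3\pi_{1,j-1}+\eta\sum_{l=j}^{d-1}\pi_{0,l}.\tag{9}$$
With $j=d-1$, inequalities (7)–(9) yield $T\le3dY+6\eta$.

It remains to bound $Y$. If $d\ge3$, then (9) with $j=d-2$ gives $Y\le n\eta$. If $d=2$, the balance of $\{e=1\}$ gives
$$\Phi+U_2Y\le\max\{D_1,D_2\}\le\eta U_2,$$
so $Y\le\eta$. Consequently $T\le(3dn+6)\eta\le3n^2\eta\le m^{-n}$, again a contradiction. ∎

### E. Proofs of Theorem 4.2 and Corollary 4.1

Define
$$F(\theta)=1+\sum_{j=1}^n\binom njr^j\theta^{2-j},\qquad0<\theta\le1.$$
We have $F'(\theta)\le nr-\binom n3r^3$. This is nonpositive unless $(n,m)=(3,2)$, so outside that case the minimum is $F(1)=m^n$. In the exceptional case, $F(\theta)=4+3\theta+1/\theta$ has minimum $4+2\sqrt3$, attained at $\theta=1/\sqrt3$. Thus $\min F=1/\kappa_{n,m}$ in all cases.

*Upper bound.* Since $\kappa_{n,m}\ge m^{-n}$, it suffices to consider effective rules. By Lemmas 5.2 and 5.3, at least $K-23$ basic pairs have ratios in $(\eta,1)$. Divide $[\log\eta,0]$ into $L=\lfloor(K-24)/2\rfloor$ equal intervals. One of them contains the logarithms of the ratios of three pairs. Call these pairs $a,b,c$, in increasing order.

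With $\tau=\eta^{-1/L}$, we have $\theta_a,\theta_b\le\tau\theta_c$. Then (5) gives $1/T\ge\tau^{1-n}F(\theta_c)$, and hence
$$T\le\kappa_{n,m}\,\eta^{-(n-1)/L}\le\kappa_{n,m}+C_{n,m}/K.$$

*Lower bound.* A constant gain makes $q$ constant by Lemma 5.1(a). Then $\pi$ is uniform and $T=m^{-n}$.

For $(n,m)=(3,2)$, let $\theta=1/\sqrt3$ and let $h$ be the smallest gap in $W$. Take $\nu=1$, no noise, and
$$g(y,\rho)=\min\{1,\max\{\theta,1+(y-\rho)/h\}\}.$$
Let $u,v\in W$. If $v\ge u$, the forced play has gain 1, so $q(u,v)=1$. If $v<u$, it gives the new action probability $\theta$ and sets $\rho=v$. The next gain is 1 whichever action is played, so $q(u,v)=\theta$.

In any game of $\mathcal G_{3,2}(W)$, let $t_j$ be the stationary mass at Hamming distance $j$ from $\bar\alpha$. All rates lie in $[\theta,1]$, and $\bar\alpha$ is a strict equilibrium by Lemma 2.1. Balance gives
$$t_1=3\theta T,\qquad2\theta t_2\le2t_1,\qquad3\theta t_3\le t_2.$$
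Therefore $1\le T(4+3\theta+1/\theta)$, that is, $T\ge\kappa_{3,2}$. ∎

*Proof of Corollary 4.1.* Let agents $1,\dots,k$ be those with the same rule. Give them a game from $\mathcal G_{k,m}(\{1,\dots,K\})$ that satisfies the upper bound of Theorem 4.2. Pay each remaining agent $u_1$, plus 1 if it plays a designated action.

A switch to the designated action is a strict best response and affects nobody else. Changes in the original game affect the added agents exactly as they affect agent 1. Conditions (a) and (b) and payoff dominance are therefore preserved. The first $k$ coordinates follow the original limit chain, so the bound persists. ∎

## VI. Convergence to Efficient Outcomes

The bounds require three agents with the same rule. The following constructions show that this hypothesis cannot be dropped. As before, $\lambda\downarrow0$ is taken first.

### A. Two agents with a shared rule

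For two agents, it suffices to let the floor of the damping factor fall steeply with the aspiration level. This adapts the idea of condition-dependent mistakes from [6].

**Proposition 6.1.** *Fix $\epsilon,\nu\in(0,1]$ and assume exact measurements. For $0<h<1$, let both agents use*
$$g(y,\rho)=\epsilon\min\bigl\{1,\max\{\exp(-h^{-\rho}),\,1+(y-\rho)/h\}\bigr\}.$$
*Then $\pi(\bar\alpha)\to1$ as $h\downarrow0$ in every game of $\mathcal G_{2,m}$.*

*Proof.* The rule is monotone. By Lemma 5.1(b), $q(u,v)\ge\epsilon$ for $v\ge u$, and $q(u,v)\le\exp(-h^{-u})$ for $v\le u-h$.

For $v<u$, consider the path on which the new action is played forever. The probability assigned to this action is always at least $\epsilon\exp(-h^{-u})$. After $t_0=O(\log(1/h))$ periods, the aspiration is within $h/2$ of $v$, and all later gains are at least $\epsilon/2$. Therefore
$$q(u,v)\ge\bigl(\epsilon e^{-h^{-u}}\bigr)^{t_0}\prod_{j\ge1}\bigl(1-(1-\epsilon/2)^j\bigr)\ge\exp\bigl(-O(h^{-u}\log(1/h))\bigr).$$

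Assume $\bar u_1\le\bar u_2$ and $h\le\delta$, with $\delta$ from Lemma 2.1. Put $p=\exp(-h^{-\bar u_1})$, and define
$$B_1=\{\alpha_1\ne\bar\alpha_1\},\qquad B_2=\{\alpha_1=\bar\alpha_1,\ \alpha_2\ne\bar\alpha_2\}.$$
The balance of $\bar\alpha$ gives $\epsilon\pi(B_2)\le2mp$. The flow into $B_1$ is thus at most $mp+m\pi(B_2)=O(p)$.

On $B_1$, agent 1 earns at most $\bar u_1-\delta$. It therefore switches to $\bar\alpha_1$ at rate at least $\exp(-O(h^{-\bar u_1+\delta}\log(1/h)))$. Since $h^\delta\log(1/h)\to0$, the balance of $B_1$ gives $\pi(B_1)\to0$. ∎

### B. Any number of agents with individual rules

Here the agents are placed on separate time scales, a device used for other learning dynamics by Leslie and Collins [17]. Faster agents are also made more sensitive to their aspirations.

**Proposition 6.2.** *Fix any aspiration step sizes and any compactly supported noise distributions. Let agent $i$ use*
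$$g_i(y,\rho)=\min\bigl\{1,\exp\bigl(-(n+1-i)h^{-n-1}-h^{-i}\rho\bigr)\bigr\}.$$
*Then $\pi(\bar\alpha)\to1$ as $h\downarrow0$ in every game of $\mathcal G_{n,m}$.*

*Proof.* Write $\beta_i=h^{-i}$. For small $h$, the truncation at 1 is inactive on $J$. Lemma 5.1(a) then gives $q_i(u,v)=\omega_ie^{-\beta_iu}$, where $\omega_i$ does not depend on $u$ or $v$ and
$$\log\omega_i=-(n+1-i)h^{-n-1}+O(h^{-n}).$$

Let $B_k$ be the set of profiles whose first coordinate differing from $\bar\alpha$ is $k$. By Lemma 2.1, its outflow is at least $\omega_ke^{-\beta_k(\bar u_k-\delta)}\pi(B_k)$. It can be entered only by a move of an agent $j<k$, or by a move of agent $k$ from $\bar\alpha$ or from some $B_j$ with $j>k$. Since payoffs are positive, its balance gives
$$\pi(B_k)\le me^{-\beta_k\delta}+me^{\beta_k\bar u_k}\left(\sum_{j>k}\pi(B_j)+\sum_{j<k}\frac{\omega_j}{\omega_k}\right).$$
For $j<k$, we have $\omega_j/\omega_k\le\exp(-h^{-n-1}+O(h^{-n}))$. For $j>k$, we have $\beta_j/\beta_k\to\infty$. Downward induction from $k=n$ therefore gives $\pi(B_k)\le2me^{-\beta_k\delta}$ for small $h$. The sets $B_k$ partition $\mathcal A\setminus\{\bar\alpha\}$, which proves the claim. ∎

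## VII. Conclusions

In the rare-tremble limit, no redesign of the shared reinforcement factor makes APLA select payoff-dominant equilibria in all coordination games. For three or more agents and many admissible payoff values, the best guarantee approaches that of blind play, apart from an improvement from $1/8$ to about $0.134$ for three agents with two actions. Two agents with exact measurements, or any number of agents with suitably different rules, can select a unique payoff-dominant equilibrium.

These bounds do not cover schedules in which $\lambda$ and the rule vary together. The exact number of different rules needed for selection throughout $\mathcal G_{n,m}$ also remains open. Our results place it between $n/2$ and $n$.
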